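# A Short Regret Analysis for Non-Stationary Functional Bilevel Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** SmoothFBO is an algorithm of Bohne, Petrulionyte, Arbel, Mairal and Polak for bilevel problems in which the inner variable is a function and the data distributions change over time. Their main theorem bounds its local regret, and its proof follows the drift from each outer objective to the next. We give a shorter proof that never compares two different objectives. Each objective telescopes separately over the rounds it spends in the averaging window, and the estimation error is controlled by the triangle inequality for delayed sequences. The argument recovers the theorem with its original constants and covers the oracle version at the same time. It also removes the function-variation term from the bound, together with the assumption of gradual drift.

## 1 Introduction

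Many learning tasks, including hyperparameter tuning and model-based reinforcement learning, fit a predictor inside a second optimization problem. Functional bilevel optimization (FBO) treats this predictor as an element of a function space (Petrulionyte et al., 2024). Bohne et al. (2026) study the online version, in which round $t=1,\dots,T$ brings distributions $\mathbb P_t,\mathbb Q_t$ and the problem

$$
\begin{aligned}
\min_{\lambda\in\Lambda}\ \mathcal F_t(\lambda)&:=\mathbb E_{\mathbb P_t}\big[\ell_{out}(\lambda,h^\star_{t,\lambda}(x),x,y)\big]\\
\text{s.t.}\quad h^\star_{t,\lambda}&=\arg\min_{h\in\mathcal H}\ \mathbb E_{\mathbb Q_t}\big[\ell_{in}(\lambda,h(x),x,y)\big].
\end{aligned}
\tag{NS-FBO}
$$

Their algorithm, *SmoothFBO*, steps along the average of its last $w$ hypergradient estimates. Their main result (Theorem 5.3, with constants in Theorem A.6) bounds the expected local regret by $\frac{5L}{2}\big(\frac{2TQ}{w}+V_{1,T}\big)$ plus the estimation error. Here $L$ is a smoothness constant, $Q$ bounds the objectives, and $V_{1,T}$ measures their drift.

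The drift enters that proof because the decrease in objective value is accounted for round by round. We account for it objective by objective. Each $\mathcal F_s$ has weight $1/w$ during one interval of rounds, and its value along the iterates can fall by at most $2Q$ over that interval. There are $T$ objectives, so the total decrease is at most $2TQ/w$.

This note makes three contributions.

1. It proves the main theorem of Bohne et al. (2026), with the same constants, without any drift estimate or case distinction.
2. It obtains their oracle theorem from the same argument.
3. It shows that both theorems hold with $V_{1,T}$ deleted, and that sublinear regret requires neither $V_{1,T}=o(T)$ nor $w=o(T)$.

*Section 2* reviews earlier work and *Section 3* fixes notation. *Sections 4 and 5* state the results, and *Section 6* compares the two proofs. Assumptions and complete proofs are in the Appendix, where Section A.2 holds the core argument.

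## 2 Related Work

**Functional bilevel optimization.** Petrulionyte et al. (2024) derive the functional hypergradient and bound the bias of its estimate for a single, static problem. Bohne et al. (2026) import this bound. To keep the note self-contained, we also derive it in Appendix B, by the perturbation argument familiar from the parametric case (Ghadimi and Wang, 2018).

**Online bilevel optimization.** The closest work is Bohne et al. (2026). The algorithm, the theorem, and the splitting of the error into noise, bias and tracking terms are theirs. In the parametric setting, window-averaged bounds usually involve the variation of the objectives or of the inner solutions (Lin et al., 2023; Bohne et al., 2024; Tarzanagh et al., 2024). Jia et al. (2026) obtain bounds without such terms, for different algorithms and for a regret that also averages the inner objectives.

**Local regret and time smoothing.** Hazan et al. (2017) introduced local regret and its analysis by descent and telescoping. They prove an $O(T/w)$ bound with no variation term when every loss in the window is queried afresh, without bias, at the current iterate. The principle that boundedness can replace a drift condition is therefore theirs. They telescope the window averages and compare consecutive windows, whereas we telescope each objective separately. Averages of stored gradients appear in Aydore et al. (2019). The one-step inequality for inexact gradients that we use is standard (see, e.g., Li et al., 2021) and is also the starting point of Bohne et al. (2026).

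## 3 Preliminaries

### 3.1 Functional Hypergradients

This subsection is needed only for Section 5 and Appendix B. Fix $t$ and $\lambda$. Let $\nu$ be the law of $x$ under $\mathbb Q_t$, and let $\mathcal H=L^2(\nu)$. Let $\rho$ be the density, with respect to $\nu$, of the law of $x$ under $\mathbb P_t$. Write $v$ for the second argument of the losses. For $h\in\mathcal H$, define the following functions of $x$, with all derivatives evaluated at $(\lambda,h(x),x,y)$:

$$
\begin{aligned}
u_h&:=\rho\,\mathbb E_{\mathbb P_t}[\partial_\lambda\ell_{out}\mid x], &\qquad d_h&:=\rho\,\mathbb E_{\mathbb P_t}[\partial_v\ell_{out}\mid x],\\
J_h&:=\mathbb E_{\mathbb Q_t}[\partial_{\lambda,v}\ell_{in}\mid x], &\qquad H_h&:=\mathbb E_{\mathbb Q_t}[\partial_v^2\ell_{in}\mid x].
\end{aligned}
$$

The *adjoint objective* at $h$ is $a\mapsto\int(\frac12a^\top H_ha+a^\top d_h)\,d\nu$, and its minimizer is $a_h:=-H_h^{-1}d_h$. By Proposition 2.3 of Petrulionyte et al. (2024), the hypergradient is

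$$
\nabla\mathcal F_t(\lambda)=G(h^\star,a_{h^\star}),\qquad\text{where}\quad G(h,a):=\int(u_h+J_ha)\,d\nu,\quad h^\star:=h^\star_{t,\lambda}.
\tag{1}
$$

### 3.2 Windows and Variation

For an integer $w\ge1$, the window at round $t$ and the smoothed objective are

$$
W_t:=\{s\ge1:\ t-w<s\le t\},\qquad \mathcal F_{t,w}:=\frac1w\sum_{s\in W_t}\mathcal F_s .
$$

The weight is $1/w$ even when $t<w$, which matches the zero padding of Bohne et al. (2026). The variation

$$
V_{1,T}:=\sum_{t=1}^{T-1}\sup_{\lambda\in\Lambda}|\mathcal F_{t+1}(\lambda)-\mathcal F_t(\lambda)|
$$

appears below only for comparison with their results.

## 4 SmoothFBO with a General Oracle

We first allow the hypergradient estimates to come from any oracle, biased or not.

> **Algorithm 1** (SmoothFBO; Bohne et al., 2026). Given $\lambda_1$, a step size $\alpha$ and a window length $w$, repeat for $t=1,\dots,T$:
> 1. Obtain and store an estimate $\hat g_t$ of $\nabla\mathcal F_t(\lambda_t)$.
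> 2. Set $\tilde g_t:=\frac1w\sum_{s\in W_t}\hat g_s$.
> 3. Set $\lambda_{t+1}:=\lambda_t-\alpha\tilde g_t$.

**Definition 4.1 (Regret and Estimation Error).** With $g_t:=\nabla\mathcal F_{t,w}(\lambda_t)$, the bilevel local regret and the cumulative estimation error are

$$
\mathrm{BLR}_w(T):=\sum_{t=1}^T\|g_t\|^2,\qquad \Gamma_{T,w}:=\sum_{t=1}^T\|\tilde g_t-g_t\|^2 .
$$

**Definition 4.2 (Noise, Bias and Tracking).** Let $\mathcal A_{t-1}$ be the information available just before $\hat g_t$ is sampled. Set

$$
\zeta_t:=\hat g_t-\mathbb E[\hat g_t\mid\mathcal A_{t-1}],\qquad b_t:=\mathbb E[\hat g_t\mid\mathcal A_{t-1}]-\nabla\mathcal F_t(\lambda_t),
$$

$$
r_t:=\frac1w\sum_{s\in W_t}\big(\nabla\mathcal F_s(\lambda_s)-\nabla\mathcal F_s(\lambda_t)\big).
$$

The accumulated bias and tracking errors are $B_T:=\sum_{t=1}^T\mathbb E\|b_t\|^2$ and $D_{T,w}:=\sum_{t=1}^T\mathbb E\|r_t\|^2$.

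**Theorem 4.3.** *Under Assumptions 1–3 of Section A.1, for every $w\ge1$ and $0<\alpha\le1/L$, Algorithm 1 satisfies*

$$
\mathrm{BLR}_w(T)\le\frac{4TQ}{\alpha w}+\Gamma_{T,w}
\tag{2}
$$

*on every sample path. Moreover, with $\sigma^2$ the bound on the noise variance,*

$$
\sqrt{\mathbb E\,\Gamma_{T,w}}\le\sqrt{T\sigma^2/w}+\sqrt{B_T}+\sqrt{D_{T,w}} .
\tag{3}
$$

**Corollary 4.4 (Unbiased Oracle).** *If in addition $b_t=0$ for all $t$ and $\alpha=1/L$, then*

$$
\mathbb E[\mathrm{BLR}_w(T)]\le\frac{4LTQ}{w}+\frac{2T\sigma^2}{w}+2D_{T,w}.
$$

This is Theorem 4.4 of Bohne et al. (2026) without its term $2LV_{1,T}$.

## 5 SmoothFBO with Estimated Hypergradients

In the functional algorithm, the estimate $\hat g_t$ comes from the routine *FuncGrad*. It fits an inner function $\hat h_t$ and an adjoint function $\hat a_t$. It then returns a mini-batch average whose conditional mean is $G(\hat h_t,\hat a_t)$.

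Let $\epsilon_{\mathrm{in},t}$ bound the expected suboptimality of $\hat h_t$ for the inner objective. Let $\epsilon_{\mathrm{adj},t}$ bound that of $\hat a_t$ for the adjoint objective at $\hat h_t$. The following static result converts these tolerances into a bound on the bias. It concerns a single round and involves neither windows nor regret.

**Lemma 5.1 (One-Round Bias; Petrulionyte et al., 2024, Lemma E.4).** *Under Assumption 4 of Section A.1, there are constants $c_1,c_2$, independent of $t$ and $T$, such that*

$$
\mathbb E\|b_t\|^2\le c_1\epsilon_{\mathrm{in},t}+c_2\epsilon_{\mathrm{adj},t}.
\tag{4}
$$

We can now state the main theorem.

**Theorem 5.2.** *Suppose that Assumptions 1–4 of Section A.1 hold, and let $c_1,c_2$ be any constants satisfying (4). Then Algorithm 1, run with FuncGrad and $\alpha=\frac4{5L}$, satisfies*

$$
\begin{aligned}
\mathbb E[\mathrm{BLR}_w(T)]
&\le\frac{5L}2\cdot\frac{2TQ}w+\mathbb E\,\Gamma_{T,w}\\
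&\le\frac{5L}2\cdot\frac{2TQ}w+\frac{3T\sigma^2}w+3c_1\sum_{t=1}^T\epsilon_{\mathrm{in},t}+3c_2\sum_{t=1}^T\epsilon_{\mathrm{adj},t}+3D_{T,w}.
\end{aligned}
$$

*The expected regret is $o(T)$ whenever $w=w_T\to\infty$ and each of $\sum_t\epsilon_{\mathrm{in},t}^2$, $\sum_t\epsilon_{\mathrm{adj},t}^2$ and $D_{T,w}$ is $o(T)$.*

Adding the nonnegative term $\frac{5L}2V_{1,T}$ to both upper bounds gives Theorem 5.3 of Bohne et al. (2026). The constants are exactly theirs: $C_1=3$, $C_2=3c_1$, $C_3=3c_2$, $C_4=5L/2$ and $C_5=1$.

## 6 Comparison with the Original Analysis

**The moving window.** Lemma A.1 of Bohne et al. (2026) bounds the total decrease of the smoothed objectives in five steps:

1. It shifts the summation index, producing two boundary terms and the differences $\mathcal F_t-\mathcal F_{t-w}$.
2. It treats the boundary terms and the start-up rounds $t\le w$ separately.
3. It expands each remaining difference into $w$ one-step drifts, each bounded uniformly over $\Lambda$.
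4. It counts how often each drift occurs.
5. It uses $w\le T$ to reach the stated form.

Here the single identity (6) replaces all five steps. The intermediate bound $2Q+V_{1,T}$ in their proof can be smaller than $2TQ/w$ when the drift is slow, but their theorem does not retain that gain.

**The estimation error.** Their Lemmas 4.2 and A.5 treat the unbiased and biased cases separately, and the latter uses Jensen's inequality and a second multiplicity count. We keep their decomposition and the orthogonality of the noise, but apply them to whole sequences. One triangle inequality then covers both cases and gives the sharper form (3).

**The variation term.** Replacing $\mathcal F_t$ by $\mathcal F_t+(-1)^t$ changes no gradient, so it changes neither the iterates nor the regret. However, it turns a sublinear $V_{1,T}$ into a linear one, and the original bound becomes linear with it. In Theorem 5.2 the only effect is to replace $Q$ by $Q+1$.

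## 7 Conclusion

The regret guarantee for SmoothFBO follows from one descent inequality, summed objective by objective, and one triangle inequality. The drift of the objectives plays no role in the proof. As in the original theorem, sublinearity of the tracking error $D_{T,w}$ remains a hypothesis.

## A Convergence Analysis

### A.1 Assumptions

These are the assumptions of Bohne et al. (2026), without their condition on $V_{1,T}$ and their restriction $w\le T$.

1. **Smoothness.** The iterates $\lambda_1,\dots,\lambda_{T+1}$ lie in $\Lambda$, and each $\mathcal F_{t,w}$ is $L$-smooth there. As in the original proof, smoothness is used in the form
$$
\mathcal F_{t,w}(\lambda')\le\mathcal F_{t,w}(\lambda)+\langle\nabla\mathcal F_{t,w}(\lambda),\lambda'-\lambda\rangle+\tfrac L2\|\lambda'-\lambda\|^2,
$$
which holds for an $L$-Lipschitz gradient on a convex domain.
2. **Bounded objectives.** $|\mathcal F_t|\le Q$ on $\Lambda$ for every $t$.
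3. **Noise.** $(\mathcal A_t)_{t\ge0}$ is a filtration, $\lambda_t$ is $\mathcal A_{t-1}$-measurable, $\hat g_t$ is $\mathcal A_t$-measurable, and $\mathbb E\|\zeta_t\|^2\le\sigma^2$. The original paper writes $\sigma_f^2$ or $\sigma_{\mathcal F}^2$ for $\sigma^2$.
4. **FBO regularity** (Section 5 only). The functions $\hat h_t,\hat a_t$ are $\mathcal A_{t-1}$-measurable, and the final mini-batch is drawn afresh. The hypotheses of Lemma E.4 of Petrulionyte et al. (2024) hold with constants uniform in $t$. Appendix B spells out the regularity that a direct proof of (4) uses.

### A.2 Proof of Theorem 4.3

**Proof of (2).** Smoothness, the update rule and $L\alpha\le1$ give

$$
\|g_t\|^2-\|\tilde g_t-g_t\|^2
=2\langle g_t,\tilde g_t\rangle-\|\tilde g_t\|^2
\le\frac2{\alpha w}\sum_{s\in W_t}\big(\mathcal F_s(\lambda_t)-\mathcal F_s(\lambda_{t+1})\big).
\tag{5}
$$

Sum over $t$. A fixed $s$ belongs to $W_t$ exactly for the consecutive rounds $s\le t<\min\{s+w,T+1\}$, so its terms telescope:

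$$
\sum_{t=1}^T\sum_{s\in W_t}\big(\mathcal F_s(\lambda_t)-\mathcal F_s(\lambda_{t+1})\big)
=\sum_{s=1}^T\big(\mathcal F_s(\lambda_s)-\mathcal F_s(\lambda_{\min\{s+w,T+1\}})\big).
\tag{6}
$$

The right side is at most $2TQ$, which proves (2).

**Proof of (3).** We may assume that $B_T$ and $D_{T,w}$ are finite. Equip random sequences $z=(z_1,\dots,z_T)$ with the Hilbert norm $\|z\|_T:=(\sum_t\mathbb E\|z_t\|^2)^{1/2}$. The delay $Sz:=(0,z_1,\dots,z_{T-1})$ does not increase this norm. Since $\hat g_s=\zeta_s+b_s+\nabla\mathcal F_s(\lambda_s)$,

$$
\tilde g-g=\frac1w\sum_{i=0}^{w-1}S^i\zeta+\frac1w\sum_{i=0}^{w-1}S^ib+r .
$$

The sequences $S^i\zeta$ are pairwise orthogonal, because $\mathbb E\langle\zeta_s,\zeta_t\rangle=\mathbb E\langle\zeta_s,\mathbb E[\zeta_t\mid\mathcal A_{t-1}]\rangle=0$ for $s<t$. Pythagoras' theorem and the triangle inequality therefore give

$$
\|\tilde g-g\|_T\le\frac{\|\zeta\|_T}{\sqrt w}+\|b\|_T+\|r\|_T .
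$$

Since $\|\zeta\|_T^2\le T\sigma^2$, this proves (3). ∎

### A.3 Proofs of Corollary 4.4 and Theorem 5.2

For Corollary 4.4, take expectations in (2) with $\alpha=1/L$, and square (3) using $B_T=0$ and $(p+q)^2\le2(p^2+q^2)$.

For Theorem 5.2, the first inequality is the expectation of (2) with $\alpha=\frac4{5L}$. For the second, square (3) and apply Cauchy–Schwarz to get

$$
\mathbb E\,\Gamma_{T,w}\le3\big(T\sigma^2/w+B_T+D_{T,w}\big),
$$

then bound $B_T$ by summing (4). Under the final hypotheses of the theorem, $T/w=o(T)$, and both tolerance sequences satisfy $\sum_t\epsilon_t\le(T\sum_t\epsilon_t^2)^{1/2}=o(T)$. Every term of the bound is then $o(T)$. ∎

## B The One-Round Bias Bound

Bohne et al. (2026) quote (4) without proof. For completeness we derive it, with explicit constants, from formula (1) and the following standard conditions, all uniform in $t$ and $\lambda$:

- $\ell_{in}$ is $\mu$-strongly convex in $v$;
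- $\partial_\lambda\ell_{out}$, $\partial_v\ell_{out}$, $\partial_{\lambda,v}\ell_{in}$ and $\partial_v^2\ell_{in}$ are uniformly Lipschitz in $v$, and $\rho$ is bounded;
- $|\partial_{\lambda,v}\ell_{in}|\le\beta$ and $\|d_{h^\star}\|_{\mathcal H}\le R$.

Here $|\cdot|$ denotes the Euclidean or operator norm at a point. By the second condition, there is a constant $K$ such that $u_h(x)$, $d_h(x)$, $J_h(x)$ and $H_h(x)$ are $K$-Lipschitz functions of the value $h(x)$.

**Proof of (4).** Write $h=\hat h_t$, $\hat a=\hat a_t$ and $a^\star=a_{h^\star}$. Formula (1) and the two adjoint equations give

$$
\begin{aligned}
b_t&=\int\Big[(u_h-u_{h^\star})+(J_h-J_{h^\star})a^\star+J_h(a_h-a^\star)+J_h(\hat a-a_h)\Big]\,d\nu,\\
a_h-a^\star&=-H_h^{-1}\big[(d_h-d_{h^\star})+(H_h-H_{h^\star})a^\star\big].
\end{aligned}
$$

Since $|H_h^{-1}|\le1/\mu$ and $|J_h|\le\beta$, the first three terms of the integrand have total norm at most $K(1+\beta/\mu)(1+|a^\star|)\,|h-h^\star|$. Also $\|a^\star\|_{\mathcal H}\le R/\mu$. By Cauchy–Schwarz in $L^2(\nu)$,

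$$
\|b_t\|\le\kappa\|h-h^\star\|_{\mathcal H}+\beta\|\hat a-a_h\|_{\mathcal H},\qquad \kappa:=K(1+\beta/\mu)(1+R/\mu).
$$

The inner and adjoint objectives are both $\mu$-strongly convex on $\mathcal H$. Hence $\mathbb E\|h-h^\star\|_{\mathcal H}^2\le2\epsilon_{\mathrm{in},t}/\mu$ and $\mathbb E\|\hat a-a_h\|_{\mathcal H}^2\le2\epsilon_{\mathrm{adj},t}/\mu$. Squaring the last display and taking expectations gives (4) with $c_1=4\kappa^2/\mu$ and $c_2=4\beta^2/\mu$. ∎

Theorem 5.2 holds with either this pair of constants or the pair of Petrulionyte et al. (2024).
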